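# A SHORT PROOF THAT THE DUAL DATA CONE CONTAINS THE UNMIXING DIRECTIONS AS EXTREME RAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind source separation (BSS) seeks to recover unknown signals from their linear mixtures. Naanaa [1] showed that the extreme directions of the dual data cone yield a finite list of candidates which contains every source, up to scale. His theorem concerns noiseless, nonsingular mixtures of $n$ nonnegative and linearly independent sources, each vanishing on $n-1$ linearly independent columns of the source matrix.

This paper proves the same theorem, under the same hypotheses, in one paragraph. One entrywise inequality replaces the four lemmas and the polyhedral duality of the original proof, and no theorem of convex geometry is invoked. The mechanism is the classical one of active constraints, applied directly to the inverse mixing matrix. We also show that, for independent sources, nonnegativity and the condition on zeros describe exactly which sources enter the list.

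## 1. INTRODUCTION

In blind source separation, several sensors record different blends of the same signals, and the signals must be recovered from the recordings alone. Without noise or delays, the model is

$$X = AS \tag{1}$$

where the rows of $X\in\mathbb R^{n\times m}$ are the observations, the rows of $S\in\mathbb R^{n\times m}$ are the sources, and $A\in\mathbb R^{n\times n}$ is an unknown nonsingular matrix. At best, the sources can be found up to order and scale.

Sources such as chemical spectra are often statistically dependent, but they are nonnegative, which allows a geometric treatment. Naanaa and Nuzillard [2] used the extreme directions of the cone generated by the columns of $X$. Under a weaker assumption, Naanaa [1] used those of its dual. His main result [1, Theorem 7] is that the sources occur among the rows of $X^{*T}X$, where $X^*$ lists the dual extreme directions. Related separation methods were developed in [3, 4].

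The proof in [1] builds facets of the source cone, carries them to the data cone, places them inside facets of the mixing cone, and then dualizes. This detour can be avoided, because the directions it produces are known in advance: they are the rows of $A^{-1}$. We check from the definition that they are extreme.

The check rests on an old observation: where a sum of nonnegative signals vanishes, so does every term. This observation underlies the textbook description of extreme rays by active constraints [5, Chapter 8], [6], and their description by minimal supports [7, 8]. The closest use known to us in matrix factorization is by Gillis and Rajkó [9, Theorem 6], who combine it with the same condition on zeros to prove a uniqueness result. We claim no novelty for the observation. Our contribution is to show that it replaces the whole geometric development leading to the theorem of [1].

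Section 2 gives the two definitions needed. Section 3 contains the hypotheses and the complete proof. Section 4 determines which sources the algorithm of [1] can find. Section 5 compares the proof with earlier arguments, and section 6 concludes.

## 2. ELEMENTS FROM CONVEX GEOMETRY

The symbols $\succeq$ and $\preceq$ denote entrywise inequalities. We write $s_i$ for row $i$ of $S$, $e_i$ for the $i$-th standard basis vector of $\mathbb R^n$, and $e_i^\perp$ for the hyperplane of vectors whose $i$-th entry is zero.

### 2.1 Extreme directions

The *ray* of a nonzero vector $b$ is $\{\lambda b\mid\lambda\ge0\}$. A convex cone $\mathscr K$ is *pointed* if it contains no line. As in [1], a nonzero vector $b$ of such a cone is an *extreme direction* if, whenever

$$b=\alpha y+\beta z,\qquad y,z\in\mathscr K,\quad \alpha,\beta\ge0,$$

at least one of $y,z$ lies on the ray of $b$. That ray is then called *extreme*.

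### 2.2 Dual cone

The *dual data cone* is

$$\mathscr X^*=\{y\in\mathbb R^n\mid y^TX\succeq0\}. \tag{2}$$

It is pointed when $X$ has rank $n$, since $\pm y\in\mathscr X^*$ then gives $y^TX=0$ and so $y=0$.

We denote by $X^*$ a matrix having one nonzero column on each extreme ray of $\mathscr X^*$. Its columns, and hence the rows of $X^{*T}X$, are defined only up to positive factors. These factors are implicit in [1], where vectors on the same ray are identified. We keep them explicit.

## 3. METHOD

We take the problem and the hypotheses of [1] unchanged.

**Problem 1** *From $X\in\mathbb R^{n\times m}$, $n\le m$, recover a factorization (1) in which $A$ is square and nonsingular.*

**Hypothesis 1** $S\succeq0$.

**Hypothesis 2** $\operatorname{rank}(S)=n$.

**Hypothesis 3** *For each $i$, the columns of $S$ whose $i$-th entry is zero span $e_i^\perp$.*

In [1], hypothesis 3 asks for $n-1$ linearly independent columns of $S$ in $e_i^\perp$. This is the same condition, as $e_i^\perp$ has dimension $n-1$.

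**Theorem 1** ([1, Theorem 7]) *Let $X=AS$, where $A$ is nonsingular and $S$ satisfies hypotheses 1–3. Then the columns of $A^{-T}$ are extreme directions of $\mathscr X^*$, and every row of $S$ is, up to a positive factor, a row of $X^{*T}X$.*

*Proof:* Fix $i$ and put $b^T=e_i^TA^{-1}$. Then $b\neq0$ and $b^TX=s_i\succeq0$, so $b\in\mathscr X^*$. Suppose that $b=\alpha y+\beta z$ with $y,z\in\mathscr X^*$ and $\alpha,\beta\ge0$. As $b\ne0$, we may assume $\alpha>0$. Since $s_i=\alpha y^TX+\beta z^TX$ and both terms are nonnegative,

$$0\;\preceq\;\alpha\,(y^TA)\,S\;\preceq\;s_i. \tag{3}$$

Hence $y^TA$ annihilates every column of $S$ whose $i$-th entry is zero. These columns span $e_i^\perp$, so $y^TA=\lambda e_i^T$ for some real $\lambda$, that is, $y=\lambda b$. Moreover $\lambda\ge0$, because $\lambda s_i=y^TX\succeq0$ and $s_i$ is nonnegative and nonzero. Thus $b$ is extreme. So $X^*$ has a column $\mu b$ with $\mu>0$, and the corresponding row of $X^{*T}X$ is $\mu s_i$. ∎

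In terms of signals, any nonnegative part of a source is silent whenever that source is. By hypothesis 3, the only mixtures which are silent at all those samples are the multiples of the source itself.

The columns of $A^{-T}$ are linearly independent, so the $n$ sources occupy $n$ different rows of $X^{*T}X$. These columns are also the extreme directions of the dual mixing cone $\{A^{-T}c\mid c\succeq0\}$. Theorem 1 therefore includes [1, Lemma 6] as well.

## 4. ALGORITHM

The DEDS algorithm of [1] computes $X^*$ and then selects $n$ rows of $X^{*T}X$ by a greedy orthogonality criterion. Theorem 1 guarantees that the true sources are available for selection. As in [1], it does not guarantee that they are the ones selected.

The conclusion of [1] suggests weakening hypothesis 3 and allowing signed sources. Since the proof above treats one source at a time, it helps to decide how far either is possible with this list of candidates. The following complement is the active-constraint criterion [5, 6] expressed in terms of sources. It is not needed for theorem 1.

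**Proposition 2** *Let $X=AS$, where $A$ is nonsingular and $S$ is any real matrix of rank $n$. For each $i$, a positive multiple of $s_i$ is a row of $X^{*T}X$ if and only if*

(i) *$s_i\succeq0$, and*

(ii) *the columns of $S$ whose $i$-th entry is zero span $e_i^\perp$.*

*Proof:*

($\Leftarrow$): For a fixed $i$, the proof of theorem 1 uses nothing about $S$ except (i), (ii) and $s_i\ne0$.

($\Rightarrow$): Condition (i) follows from (2). Put $b^T=e_i^TA^{-1}$. Since $X$ has rank $n$, the equation $y^TX=\mu s_i$ forces $y=\mu b$. Hence $b$ is extreme.

Suppose that (ii) fails. Choose a nonzero $c\in e_i^\perp$ orthogonal to all the columns named in (ii), and put $d^T=c^TA^{-1}$. Then $d$ is not collinear with $b$, and $d^TX=c^TS$ vanishes wherever $s_i$ does. The remaining entries of $s_i$ are positive and finite in number, so $s_i\pm\varepsilon d^TX\succeq0$ for some $\varepsilon>0$. The two vectors $b\pm\varepsilon d$ then lie in $\mathscr X^*$, off the ray of $b$, and their average is $b$. This is a contradiction. ∎

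Thus a source satisfying (i) and (ii) is listed even if all the other sources change sign. On the other hand, given hypothesis 2, the list contains all the sources only if hypotheses 1 and 3 hold.

## 5. RESULTS

The table shows what becomes of each ingredient of the original proof.

| Ingredient in [1] | Role | In section 3 |
|---|---|---|
| Lemma 3 | Nonnegative factorization as an inclusion of cones | Not needed |
| Lemma 4 | Construction of facets of the source cone | Replaced by (3) |
| Lemma 5, property 2-(ii) | Transport of facets by $A$ | Not needed |
| Properties 1-(ii) to (iv) | Duals of nested, polyhedral and proper cones | Not needed |
| Property 2-(i) | Correspondence between facets and dual extreme directions | Not needed |
| Equations (5), (6) | Generators of the dual of a simplicial cone | Replaced by $A^{-1}X=S$ |
| Lemma 6 | Extremality of the unmixing directions | Proved from the definition |

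The properties in this table are quoted without proof in [1]. Section 3 quotes nothing beyond elementary linear algebra: a linear form vanishing on $e_i^\perp$ is a multiple of $e_i^T$.

Later arguments in this area address neighbouring statements. Abdolali and Gillis [10, Lemma 1] prove a polytope analogue of the facet inclusion. Reaching theorem 1 along that route still requires the correspondence between facets and dual rays. Gillis and Rajkó [9, Theorem 6] call condition (ii) a *full-rank zero-region window*. They assume that both factors are nonnegative and that the component in question is observed alone, and they finish by comparing ranks in two factorizations. Section 3 needs neither these assumptions nor that comparison.

The comparison has two limits. First, theorem 1 also follows quickly by citing the active-constraint criterion. That citation contains the essential step, and writing out its standard proof gives in substance the argument of section 3. We do not claim to simplify the criterion itself. Second, we have not examined the full texts of [3, 4]. Our proof is the simplest proof of this theorem that we know, but we cannot exclude that the same shortcut has been noticed before.

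## 6. CONCLUSION

Under the hypotheses of [1], the rows of the inverse mixing matrix are extreme in the dual data cone because of the single inequality (3). This gives the full separation theorem without faces, facets or duality theorems. For linearly independent sources, its other two hypotheses are also necessary. Any method that weakens them must therefore look beyond the rows of $X^{*T}X$.

## REFERENCES

[1] W. Naanaa, A geometric approach to blind separation of nonnegative and dependent source signals, in: Proc. European Signal Processing Conference (EUSIPCO), 2010.

[2] W. Naanaa and J.-M. Nuzillard, Blind source separation of positive and partially correlated data, Signal Processing, 85(9) (2005) 1711–1722.

[3] W. Naanaa and J.-M. Nuzillard, Extreme direction analysis for blind separation of nonnegative signals, Signal Processing (2017), hal-01904977.

[4] P. Yin, Y. Sun, J. Xin, A geometric blind source separation method based on facet component analysis, Signal, Image and Video Processing, 10 (2016) 19–28.

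[5] A. Schrijver, Theory of Linear and Integer Programming, (Wiley, 1986).

[6] K. Cheung, Lecture notes for MATH 5801, Carleton University, section 10.2, Proposition 10.2.

[7] R. T. Rockafellar, The elementary vectors of a subspace of $\mathbb R^N$, in: Combinatorial Mathematics and its Applications, (University of North Carolina Press, 1969) 104–127.

[8] S. Müller and G. Regensburger, Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis, arXiv:1512.00267.

[9] N. Gillis and R. Rajkó, Partial identifiability for nonnegative matrix factorization, SIAM J. Matrix Anal. Appl., 44(1) (2023) 27–52. Numbering as in arXiv:2206.08022.

[10] M. Abdolali and N. Gillis, Simplex-structured matrix factorization: sparsity-based identifiability and provably correct algorithms, arXiv:2007.11446.
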